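\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\numberwithin{equation}{section}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\pr{\textnormal{pr}}
\def\R{\mathbb R}
\def\U{\mathcal U}
\def\Len{\mathcal L_n}
\def\bl{\hat\beta_{\textnormal{lasso}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Sharp Beta-min Threshold for Root-$n$ Confidence Intervals\\
in High-dimensional Sparse Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the design covariance is unknown and the sparsity $s$ far exceeds
$\sqrt n$, sparsity alone does not permit confidence intervals of length
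$n^{-1/2}$ for a regression coefficient. A beta-min condition restores them,
and it is usually taken strong enough for the model to be selected. We
determine how strong it has to be. Consider Gaussian designs with $p=n^a$ and
$s=n^b$, where $a>1$ and $1/2<b<2/3$, and let the large coefficients exceed
$t(\log n/n)^{1/2}$. There is a sharp threshold $t^*(a,b)$. Above it, a new
estimator is asymptotically normal with at most the usual variance of the
de-sparsified lasso. Below it, every valid interval is longer by a power of
$n$. The threshold is given by an extremal problem for subharmonic functions.
When $p\ge s^2$, the same problem gives the minimax exponent of the length for
every $t$. The threshold lies strictly below the level at which variable
selection first improves on the empty model. We solve the extremal problem in
closed form as $a\to\infty$. The lower bound holds for all $b<1$, and shows
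that the thresholds for inference and selection change order at $b=2/3$ when
$a$ is large.

\medskip\noindent\textit{Key words and phrases:} Beta-min condition,
Cliff-weak-sparsity, Confidence interval, De-sparsified lasso, Minimax rate,
Phase transition.
\end{abstract}

\section{Introduction}

Regression problems with more predictors than observations are usually analyzed
under the assumption that only $s$ of the $p$ coefficients are large. Consistent
estimation is then possible once $s\log p$ is small compared with the sample
size $n$. A confidence interval of the classical length $n^{-1/2}$ for one
coefficient requires more, and two groups of methods supply it in different
ways.

Methods in the first group select a model and refit it. They include the
bootstrap adaptive lasso (Chatterjee and Lahiri 2013) and bootstrap lasso+ols
(Liu and Yu 2013). Their theory uses a beta-min condition, that is, a lower
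bound on the nonzero coefficients, to make the selection consistent. Liu, Xu
and Li (2017) allowed many small coefficients as well, provided that a cliff
separates them from the large ones. They called this \emph{cliff-weak-sparsity}
and proposed the bootstrap lasso+partial ridge method for it. Their definition
asks only that the large coefficients be much larger than $n^{-1/2}$. Their
theorem on the bootstrap asks for a margin that is a power of $n$, for the
irrepresentable condition, and for $s^2/n\to0$.

The second group consists of the de-sparsified lasso methods (Zhang and Zhang
2014; van de Geer et al.\ 2014; Javanmard and Montanari 2014). These need no
cliff, but they need $s\log p\ll\sqrt n$. Cai and Guo (2017) showed that this
cannot be avoided: if the design covariance $\Sigma$ is unknown and
$s\le p^{c}$ with $c<1/2$, the minimax length is of order $n^{-1/2}+s\log p/n$.
Larger $s$ can be handled if $\Sigma$ is known or has a sparse inverse
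(Javanmard and Montanari 2018; Bellec and Zhang 2022), or if most nonzero
coefficients are large enough to be selected (Li 2020). Recent minimax results
treat general loadings (Xie and Huang 2026) and proportional dimensions (Lu
2026).

For $s\gg\sqrt n$, then, root-$n$ inference is impossible without a cliff and
possible with a very high one. It is natural to ask where the change occurs,
and whether the cliff helps only through selection. The thresholds for
selection are known sharply (Genovese et al.\ 2012; Ji and Jin 2012), and Ning
and Cheng (2020) studied the signal strength needed for sparse simultaneous
confidence sets for normal means. To our knowledge, the threshold for root-$n$
inference on a regression coefficient has not been determined.

\textbf{The contributions} of this paper are as follows. Let $p=n^a$ and
$s=n^b$, and let the cliff have height $t(\log n/n)^{1/2}$.

First, we find the sharp threshold $t^*$ for root-$n$ confidence intervals for
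all $a>1$ and $1/2<b<2/3$. If also $p\ge s^2$, we find the minimax exponent of
the length for every $t$. Neither the irrepresentable condition nor sparsity of
$\Sigma^{-1}$ is assumed.

Second, we show that the cliff does not act through selection. Throughout this
range, $t^*$ is strictly below the height $t_0=\{2(a-b)\}^{1/2}$ at which
selection starts to be possible. Our estimator replaces selection by a nonlinear
transformation that is nearly unbiased on both sides of the cliff.

Third, we obtain the exponent and the threshold in closed form as $a\to\infty$.
For $b>2/3$ and large $a$, a cliff slightly higher than $t_0$ is not enough for
root-$n$ inference. For $b\ge2/3$ we do not prove that $t^*$ is attained.

Several tools are borrowed. Unbiased estimation of a smooth approximation to a
functional goes back to Lepski, Nemirovski and Spokoiny (1999). Wu and Yang
(2019) used a gap in the parameter space in this way to estimate a support size.
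Related problems for sparse normal means are studied by Cai, Jin and Low (2007),
Collier, Comminges and Tsybakov (2017), and Kotekal and Gao (2024). We obtain
least favorable priors by convex duality, as in Juditsky and Nemirovski (2009)
and Polyanskiy and Wu (2019). We hide the target in an inner product of nuisance
vectors, as in Robins et al.\ (2009), Ren et al.\ (2015), and Cai and Guo
(2017).

Section 2 defines the cliff, the extremal problem and the estimator. Section 3
states the results, and Section 4 discusses what remains open. The proofs are
in the Appendix.

\section{Framework and definitions}

\subsection{Overview and background}

We observe $X=(X_1,\dots,X_p)\in\R^{n\times p}$ and
\begin{equation}
Y=X\beta+\epsilon ,
\end{equation}
and we seek a confidence interval for $\beta_1$. The error variance is known and
equal to one. Throughout,
\[
p=\lfloor n^a\rfloor,\qquad s=\lfloor n^b\rfloor,\qquad L=\log n,\qquad
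t_0=\{2(a-b)\}^{1/2},
\]
where $a>1$ and $1/2<b<1$ are fixed. We write $N$ for a standard normal variable,
$\phi$ for its density, and $\|\cdot\|$ for the operator norm. Positive constants
$c$ and $C$ do not depend on $n$ or on the unknown parameters.

\begin{definition}[Cliff of height $t$]
The vector $\beta$ has a cliff of height $t>0$ if there is a set $S$ with
$|S|\le s$ such that
\[
\min_{k\in S}|\beta_k|\ge t(L/n)^{1/2},\qquad \sum_{k\notin S}|\beta_k|\le 1/L .
\]
\end{definition}

This is a quantitative version of cliff-weak-sparsity, with the small
coefficients controlled through their sum. All coefficients may be nonzero. A
few, including $\beta_1$, may have any size.

\subsection{The cliff exponent}

We first explain informally where the extremal problem comes from. For a pilot
estimator $\tilde\beta$ and weights $w\in\R^n$, the de-sparsified estimator
satisfies
\begin{equation}\label{eq:ds}
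\tilde\beta_1+w^\T(Y-X\tilde\beta)-\beta_1
=w^\T\epsilon+(X^\T w-e_1)^\T(\beta-\tilde\beta).
\end{equation}
The entries of $X^\T w-e_1$ are roughly of order $n^{-1/2}$, and the last term is
usually bounded through $\|\tilde\beta-\beta\|_1$. However, this term is linear in
the pilot error. It is small if the pilot is nearly unbiased, even if the pilot
is very noisy.

Measure the coefficients in standard errors, and suppose that the pilot estimates
a coefficient $\mu$ by $\psi(\mu+N)$. The mean $g(\mu)=E\psi(\mu+N)$ is an entire
function. We want the total variance over the small coefficients to be at most
$R^2$, the same over the large coefficients, and the total bias to be at most
$R$. Each requirement bounds the subharmonic function
$L^{-1}\log\{|g''(L^{1/2}z)|/R\}$. On the other hand, $g''$ cannot be small on the
whole real line, because the slope of $g$ must pass from zero to one. This leads
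to the following definition, in which $E_t=\{\mu\in\R:|\mu|\ge t\}$.

\begin{definition}[Cliff exponent]
Let $\U(t)$ be the set of subharmonic functions $u$ on $\mathbb C$ such that, for
all $z\in\mathbb C$ and $\mu\in E_t$,
\[
\textnormal{(U1)}\ \ u(z)\le\frac{|z|^2-a}{2},\qquad
\textnormal{(U2)}\ \ u(z)\le\frac{|z-\mu|^2-b}{2},\qquad
\textnormal{(U3)}\ \ u(\mu)\le -b .
\]
The cliff exponent and the critical height are
\[
\rho(t)=\min\Big\{b,\ -\sup_{u\in\U(t)}\sup_{x\in\R}u(x)\Big\},\qquad
t^*=\inf\{t>0:\rho(t)<1/2\}.
\]
\end{definition}

We write $z=x+iy$. The class $\U(t)$ contains $-\re z^2/2-a$, and it is invariant
under $z\mapsto -z$.

\begin{lemma}\label{lem:basic}
(i) The function $\rho$ is nonincreasing and right-continuous.

(ii) If $\rho(t)\le1/2$, then $\rho(t')<1/2$ for all $t'>t$. Hence $\rho(t)>1/2$ for
$t<t^*$, and $\rho(t)<1/2$ for $t>t^*$.

(iii) $(a-1)^{1/2}\le t^*\le\{2(a-1)\}^{1/2}+(2b-1)^{1/2}$.

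(iv) If $t\le t_0$ and $u\in\U(t)$, then $u(z)\le(y^2-b)/2$ for all $z$, and
$u(z)\le\{y^2-(t_0-x)_+^2-b\}/2$ for $x\ge t_0/2$.
\end{lemma}

\subsection{The estimator}

The next result supplies a function $\psi$ for which $R$ is about $n^{\rho(t)}$. It
depends only on $n$ and on the constants in the statement.

\begin{proposition}\label{prop:psi}
Let $t\le t_0$ and $\rho=\rho(t)<b$. Fix $\delta>0$ and an integer $D\ge1$. There is
$t'<t$ such that, for all large $n$, some continuous $\psi:\R\to\R$ and its mean
$g(x)=E\psi(x+N)$ satisfy:
\begin{itemize}
\item[(a)] $|g(x)|\le|x|$ for all $x$, and $|g(x)-x|\le n^{\rho-b+\delta}$ for
$|x|\ge t'L^{1/2}$;
\item[(b)] $|\psi(x)-x|\le n^{\rho-b/2+\delta}$ for all $x$;
\item[(c)] $E\psi(x+N)^2\le n^{2\rho-a+2\delta}$ for $|x|\le1$;
\item[(d)] $|g^{(j)}(x)|\le n|x|^{D-j}$ for $|x|\le1$ and $0\le j\le D$.
\end{itemize}
\end{proposition}

The estimator de-sparsifies the lasso, applies $\psi$ to every coordinate, and
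de-sparsifies again. We set aside $n_0=\lceil n/L\rceil$ observations for the
lasso. In Algorithm~\ref{alg} and its analysis, $(X,Y,\epsilon)$ refers to the
other $n_1=n-n_0$ observations.

Put $v^2=(1+1/L)/n_1$ and $J=\lfloor2a\rfloor+1$. For $W\in\R^{p\times n_1}$ with rows
$W_k$, let $\Gamma$ be the matrix with unit diagonal and with the same off-diagonal
entries as $WW^\T/v^2$. Call $W$ \emph{feasible} if, for all index sets $T,T'$ of
size at most $3s$,
\begin{equation}\label{eq:W}
\begin{gathered}
\max_k\|W_k\|_2\le v,\qquad \|(WX-I)_{T,T'}\|\le C_0(sL/n)^{1/2},\\
\|\Gamma_{T,T}\|\le C_0,\qquad \max_k\sum_l|\Gamma_{kl}|^J\le C_0 .
\end{gathered}
\end{equation}

\begin{algorithm}[ht]
\caption{Confidence interval for $\beta_1$ under a cliff of height $t$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data; level $1-\alpha$; a constant $C_0$; the function $\psi$ for the height
$\bar t=\min(t,t_0)$.
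\STATE Compute the lasso $\bl$ from the $n_0$ reserved observations, with penalty
$C_0(L/n_0)^{1/2}$.
\STATE Using only $X$, choose a feasible $W$, and let $w$ minimize $\|w\|_2$ subject
to $\|X^\T w-e_1\|_\infty\le C_0(L/n)^{1/2}$. If either does not exist, set $w=0$ and
$\hat\beta_1=0$ and stop.
\STATE Draw independent $N'_k\sim N(0,1-\|W_k\|_2^2/v^2)$, and put
$Z=v^{-1}\{\bl+W(Y-X\bl)\}+N'$.
\STATE Put $\tilde\beta_k=v\psi(Z_k)$ for all $k$. If $\rho(\bar t)=b$, put
$\tilde\beta=\bl$ instead.
\STATE Put $\hat\beta_1=\tilde\beta_1+w^\T(Y-X\tilde\beta)$.
\RETURN $\hat\beta_1\pm z_{\alpha/2}\|w\|_2$, where $z_{\alpha/2}$ is the upper
$\alpha/2$ normal quantile.
\end{algorithmic}
\end{algorithm}

\section{Theoretical results}

\subsection{Overview}

Theorems~\ref{thm:lower} and~\ref{thm:upper} bound the length from below and from
above in terms of $\rho(t)$. Theorem~\ref{thm:explicit} evaluates $\rho(t)$.
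Theorem~\ref{thm:main}, the main result, combines them.

\subsection{Lower and upper bounds}

\begin{condition}\label{c1}
The rows of $X$ are independent $N(0,\Sigma)$ vectors, and $\epsilon\sim N(0,I)$ is
independent of $X$.
\end{condition}

\begin{condition}\label{c2}
The eigenvalues of $\Sigma$ lie in $[1/K,K]$ for a given constant $K>1$, and
$\max_k(\Sigma^{-1})_{kk}\le1$.
\end{condition}

\begin{condition}\label{c3}
The vector $\beta$ has a cliff of height $t$.
\end{condition}

The matrix $\Sigma$ is otherwise unknown. The second part of Condition~\ref{c2}
fixes the scale on which $t$ is measured: each predictor has variance at least one
given the others.

Fix $0<\alpha<1/2$. Consider all intervals for $\beta_1$, possibly randomized, whose
coverage is at least $1-\alpha$ under Conditions~\ref{c1}--\ref{c3}. Let $\Len(t)$ be
the infimum of their maximal expected lengths under these conditions.

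\begin{theorem}\label{thm:lower}
For every $t>0$,
\[
\Len(t)\ge cn^{-1/2}\qquad\text{and}\qquad \Len(t)\ge n^{\min\{\rho(t),\,a/2\}-1-o(1)} .
\]
\end{theorem}

\begin{remark}
The proof uses only vectors with $\beta_{S^c}=0$ and matrices with
$\|\Sigma-I\|\to0$. So neither the small coefficients nor collinearity cause the
difficulty. By Lemma~\ref{lem:basic}(iii), $t^*>0$. Thus a cliff that is merely
much higher than $n^{-1/2}$ does not give root-$n$ inference when $b>1/2$.
\end{remark}

\begin{theorem}\label{thm:upper}
Let $t>0$, $\delta>0$ and $\bar t=\min(t,t_0)$. The inputs $C_0$ and $\psi$ of
Algorithm~\ref{alg} can be chosen so that the following holds. With probability
tending to one, uniformly under Conditions~\ref{c1}--\ref{c3},
\[
c\le n\|w\|_2^2\le(\Sigma^{-1})_{11}+o(1)
\]
and
\[
n^{1/2}\,|\hat\beta_1-\beta_1-w^\T\epsilon|\le n^{\rho(\bar t)-1/2+\delta}
+n^{3b/2-1+\delta}+L^{-1/4}.
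\]
\end{theorem}

\subsection{The critical height}

For an angle $0<\varphi\le\pi/2$, define
\begin{equation}\label{eq:curve}
t_\varphi=t_0-\frac2\pi\,b^{1/2}\cos\varphi,\qquad
\rho_\varphi=b\Big(1-\frac{2\varphi-\sin2\varphi}{4\pi}\Big).
\end{equation}

\begin{theorem}\label{thm:explicit}
(i) If $a\ge3b/2$, then $\rho(t_\varphi)\le\rho_\varphi$.

(ii) There are absolute constants $a_0$ and $C$ such that
$\rho(t_\varphi)\ge\rho_\varphi-Ca^{-1/2}$ for $a\ge a_0$.
\end{theorem}

\begin{remark}
In the limit of large $a$, the cliff has no effect on the exponent until its height
reaches $\{2\log(p/s)\}^{1/2}-(2/\pi)(\log s)^{1/2}$ standard errors. At
$\{2\log(p/s)\}^{1/2}$ standard errors, the term $s/n$ in the rate of Cai and Guo
(2017) has become $s^{3/4}/n$. This is below $n^{-1/2}$ exactly when $s<n^{2/3}$.
\end{remark}

\begin{theorem}\label{thm:main}
Let $a>1$ and $1/2<b<2/3$.
\begin{itemize}
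\item[(i)] If $t<t^*$, then $\Len(t)\ge n^{-1/2+c}$ for some $c>0$ and all large $n$.
\item[(ii)] If $t>t^*$, then $\Len(t)\asymp n^{-1/2}$. Moreover,
$(\hat\beta_1-\beta_1)/\|w\|_2$ converges in distribution to $N(0,1)$, uniformly
under Conditions~\ref{c1}--\ref{c3}.
\item[(iii)] If $a\ge2b$, then $\Len(t)=n^{\max\{\rho(t),\,1/2\}-1+o(1)}$ for every
$t>0$.
\item[(iv)] Let $\varphi\in(0,\pi/2)$ solve $2\varphi-\sin2\varphi=2\pi(2b-1)/b$. Then
\[
t^*\le\{2(a-b)\}^{1/2}-\frac2\pi\,b^{1/2}\cos\varphi<t_0 ,
\]
and the gap in the first inequality tends to zero as $a\to\infty$.
\end{itemize}
Part (i) also holds for $2/3\le b<1$. If $b>2/3$, then $t^*>t_0$ for all large $a$.
\end{theorem}

\begin{remark}
Even for $\Sigma=I$, exact recovery of the support requires
$t\ge(2a)^{1/2}+(2b)^{1/2}$. For $t<t_0$, the worst-case expected number of selection
errors is at least $\{1-o(1)\}s$, which the empty model attains (Genovese et al.\
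2012; Ji and Jin 2012). Hence, for $t^*<t<t_0$, the cliff is useless for selection
in this sense, and yet it removes the $\sqrt n$ barrier for inference. For example,
let $p=n^{1.2}$ and $s=n^{0.6}$. Exact recovery needs $t>2.64$, and nontrivial
selection needs $t>1.09$, whereas $t^*<0.97$.
\end{remark}

\section{Conclusion and future work}

Inference and selection need different beta-min conditions. For sparsity between
$n^{1/2}$ and $n^{2/3}$, root-$n$ inference needs a cliff of height
$t^*(\log n/n)^{1/2}$, which is lower than any cliff that permits selection. For
larger sparsity and sufficiently many predictors, it needs a cliff above the level
at which selection starts.

Three cases remain open. We do not know whether $t^*$ is attained when $b\ge2/3$; the
obstacle is the term $n^{3b/2-1}$ in Theorem~\ref{thm:upper}, which comes from the
lasso error. When $a<2b$, our bounds on the exponent differ at those heights where
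$\rho(t)>a/2$. We also do not decide whether the exact rate $n^{-1/2}$ holds at
$t=t^*$.

Algorithm~\ref{alg} serves to establish attainability. It uses Gaussian errors of
known variance and the values of $b$ and $t$. The function $\psi$ comes from an
existence argument, and we give no polynomial-time method for finding $W$. A
practical version is left for future work.

\appendix
\section*{Organization of the Appendix}

Section A1 proves the four theorems. Section A2 proves Lemma~\ref{lem:basic},
Lemma~\ref{lem:prior} and Proposition~\ref{prop:psi}, none of which uses the
theorems. We use two results from complex analysis.

\emph{Extended maximum principle} (Ransford 1995, Theorem 3.6.9). Let a subharmonic
function be bounded above on a plane domain whose boundary contains a line. If its
upper limit is at most $M$ at all but finitely many boundary points, with $\infty$
counted as a boundary point, then it is at most $M$ on the domain.

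\emph{H\"ormander's theorem} (H\"ormander 1990, Theorem 4.4.2). If $Q$ is subharmonic
on $\mathbb C$ and $\int|k|^2e^{-Q}<\infty$, then $\bar\partial H=k$ has a solution with
$\int|H|^2e^{-Q}(1+|z|^2)^{-2}\le\int|k|^2e^{-Q}$. The integrals are with respect to
area.

\setcounter{section}{0}
\def\thesection{A\arabic{section}}
\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{thm:lower}}

The following lemma provides a perturbation of the large coefficients that changes
their sum and is hard to detect.

\begin{lemma}\label{lem:prior}
Let $\tau=\{t+o(1)\}L^{1/2}$, let $h(\mu)=\frac12e^{\tau-|\mu|}1\{|\mu|\ge\tau\}$, and let
$m=p\phi+s\,h*\phi$. Let $R=n^\lambda$ with $\lambda<\min\{\rho(t),a/2\}$. For all large
$n$, there is a measurable $r:\R\to[-1,1]$ such that
\[
s\int\mu\, r(\mu)h(\mu)\,d\mu\ge R,\qquad \int\frac{\{s\,(rh)*\phi\}^2}{m}\le1 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
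Suppose that two priors are supported on parameters satisfying the conditions, that
$\beta_1\le B_-$ under the first, and that $\beta_1\ge B_+$ under the second. Let the
two laws of the data have total variation distance $d$. Under the first law, a valid
interval meets both $(-\infty,B_-]$ and $[B_+,\infty)$ with probability at least
$1-2\alpha-d$. Hence
\begin{equation}\label{eq:two}
\Len(t)\ge(1-2\alpha-d)(B_+-B_-).
\end{equation}
The choices $\Sigma=I$ and $\beta\in\{e_1,(1+cn^{-1/2})e_1\}$ have Kullback--Leibler
divergence $c^2/2$, which gives the first bound. For the second, it now suffices to
treat $1/2<\lambda<\min\{\rho(t),a/2\}$ and to show that $\Len(t)\ge cn^{\lambda-1}/L$.

\emph{Step 1: the priors.} Put $n'=n(1+L^{-1/2})$ and $\tau=t(Ln'/n)^{1/2}$. Take $r$
from Lemma~\ref{lem:prior} and divide it by $L$. Let $q=s/(2p)$. Under the prior with
sign $\pm$, the pairs $(\eta_k,\mu_k)$, $2\le k\le p$, are independent. Each is $(0,0)$
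with probability $1-q$, and otherwise has density
$\frac12\{1\pm\eta r(\mu)\}h(\mu)$ on $\{-1,1\}\times\R$. Put
\[
\gamma_k=\eta_k/\sqrt{n'},\qquad \beta_k=\mu_k/\sqrt{n'},\qquad B=\sum_{k\ge2}\beta_k^2,\qquad
\Pi=\begin{pmatrix}1-1/L&-1/L\\-1/L&1-B\end{pmatrix}.
\]
Generate an observation by drawing $(x_1,y)\sim N(0,\Pi^{-1})$ and then, independently
for $k\ge2$, drawing $x_k\sim N(\gamma_kx_1+\beta_ky,1)$. In the joint precision matrix,
the entry for $y$ is $1-B+B=1$. Completing the square in $y$ gives
$y\mid x\sim N(x^\T\beta,1)$ and $x\sim N(0,\Sigma)$, where
\[
\beta_1=\frac1L-\sum_{k\ge2}\gamma_k\beta_k,\qquad
\Sigma^{-1}=\begin{pmatrix}1-1/L+\|\gamma\|_2^2&-\gamma^\T\\-\gamma&I\end{pmatrix}-\beta\beta^\T .
\]

The mean $EB=O(sL/n)$ is the same under both priors. The mean of
$\sum\gamma_k\beta_k$ is $\pm\Delta$, where
\[
\Delta=\frac{(p-1)q}{n'}\int\mu\,r(\mu)h(\mu)\,d\mu\ge cn^{\lambda-1}/L .
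\]
Both sums have variance $O(sL^2/n^2)$. Thus, with prior probability tending to one,
fewer than $s$ pairs are nonzero, and both sums are within $L^2s^{1/2}/n=o(\Delta)$ of
their means. Condition each prior on this event. Then $\|\gamma\|_2^2\le s/n$,
$\beta_1\sim1/L$, $\|\Sigma^{-1}-I\|\to0$ and $\max_k(\Sigma^{-1})_{kk}\le1$. So
Conditions~\ref{c1}--\ref{c3} hold, and the values of $\beta_1$ under the two priors
are separated by at least $\Delta$. By \eqref{eq:two}, it remains to show that
$d\to0$.

\emph{Step 2: reduction to independent coordinates.} Replace $B$ by $EB$ in $\Pi$. This
changes only the marginal law of $(x_1,y)$. The Kullback--Leibler divergence for the
whole sample is $O\{n(B-EB)^2\}=O(sL^4/n)=o(1)$. Next remove the conditioning of the
priors. Together, these changes alter $d$ by $o(1)$.

Now $(X_1,Y)$ has the same law under both priors and is independent of the pairs. Its
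$2\times2$ Gram matrix $G$ satisfies $G\preceq n'I$ with probability tending to one,
because $\Pi=I+O(1/L)$. Given such an $(X_1,Y)$, the other columns are independent. The
least squares coefficient of $X_k$ on $(X_1,Y)$, multiplied by $\sqrt{n'}$, is
sufficient and has law $N\{(\eta_k,\mu_k),n'G^{-1}\}$. Since $n'G^{-1}\succeq I$, it can be
generated by adding noise to an $N\{(\eta_k,\mu_k),I\}$ vector. The marginal density of
that vector is
\[
f_\pm(x,x')=\phi(x)\Big[(1-q)\phi(x')+qe^{-1/2}
\big\{\cosh x\,(h*\phi)(x')\pm\sinh x\,((rh)*\phi)(x')\big\}\Big].
\]
Since $f_++f_-\ge c\,\phi(x)m(x')/p$,
\[
\int\big(f_+^{1/2}-f_-^{1/2}\big)^2\le\int\frac{(f_+-f_-)^2}{f_++f_-}
\le Cpq^2\int\frac{\{(rh)*\phi\}^2}{m}\le\frac{C}{pL^2}.
\]
The squared Hellinger distance is subadditive over products. Hence $d\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
A cliff of height $t$ is also a cliff of height $\bar t$, so we may assume that
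$t\le t_0$. Write $\rho=\rho(t)$ and $c_0=\min(1-b,2b-1)/4$. If $\rho<b$, we may assume
that $\delta<b-\rho$. We then take $\psi$ from Proposition~\ref{prop:psi}, with
$\delta/2$ in place of $\delta$ and with $D=J+\lceil(a+2)/c_0\rceil$.

\emph{Step 1: an event of high probability.} Let $\lambda_1=C_0(L/n_0)^{1/2}$ with $C_0$
large. We have $s\lambda_1^2\to0$ and $\|\beta_{S^c}\|_1\le s\lambda_1$. Under these
conditions, the oracle inequality for the lasso with a Gaussian design (Negahban et
al.\ 2012, Lemma 1 and Theorem 1; Raskutti, Wainwright and Yu 2010, Theorem 1) gives,
with probability tending to one,
\begin{equation}\label{eq:lasso}
\|\bl-\beta\|_2+s^{-1/2}\|\bl-\beta\|_1\le Cs^{1/2}\lambda_1\le CL(s/n)^{1/2}.
\end{equation}

Let $\hat\Sigma=X^\T X/n_1$ and $W^0=\Sigma^{-1}X^\T/n_1$. Then
\[
W^0X-I=\Sigma^{-1}(\hat\Sigma-\Sigma),\qquad
n_1W^0W^{0\T}-\Sigma^{-1}=\Sigma^{-1}(\hat\Sigma-\Sigma)\Sigma^{-1}.
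\]
Apply Bernstein's inequality, with a union bound over the entries and over a net of
$e^{O(sL)}$ sparse unit vectors. With probability tending to one, both matrices have
entries $O\{(L/n)^{1/2}\}$, and all their $3s\times3s$ submatrices have norm
$O\{(sL/n)^{1/2}\}$. Also
$\sum_l|(\Sigma^{-1})_{kl}|^J\le\sum_l(\Sigma^{-1})_{kl}^2\le K^2$ and $p(L/n)^{J/2}\to0$.
Hence $W^0$ is feasible for large $C_0$. Its first row satisfies the constraint on $w$,
which gives the upper bound on $\|w\|_2$. The lower bound follows from
$w^\T X_1\ge1-o(1)$ and $\|X_1\|_2^2\le2Kn$.

From now on we condition on $X$ and on the reserved observations, and we assume that
these events hold. Put $\omega=X^\T w-e_1$, so that
$\|\omega\|_\infty\le C_0(L/n)^{1/2}$. By \eqref{eq:ds}, we must bound
$\omega^\T(\tilde\beta-\beta)$. If $\rho=b$, then \eqref{eq:lasso} gives the bound
$CsL^{3/2}/n$, which suffices. Assume therefore that $\rho<b$.

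\emph{Step 2: the law of $Z$.} We have $Z\sim N(\mu+\zeta,\Gamma)$, where
\[
\mu=\beta/v,\qquad \zeta=v^{-1}(WX-I)(\beta-\bl).
\]
Split $\beta-\bl$ into blocks of $s$ coordinates, in decreasing order of magnitude. The
Euclidean norms of the blocks sum to at most the left side of \eqref{eq:lasso}. By
\eqref{eq:W}, for $|T|\le3s$ and large $n$,
\begin{equation}\label{eq:zeta}
\|\zeta_T\|_2\le L^2s\,n^{-1/2},\qquad \|\zeta_T\|_1\le2L^2s^{3/2}n^{-1/2}.
\end{equation}
Let $T$ consist of $S$, the $s$ indices with the largest $|\zeta_k|$, and the $s$ indices
outside $S$ with the largest $|\mu_k|$. Since $\|\mu_{S^c}\|_1\le n^{1/2}/L$,
\begin{equation}\label{eq:off}
|\mu_k+\zeta_k|\le n^{1/2}/s+L^2(s/n)^{1/2}\le n^{-c_0}\qquad(k\notin T).
\end{equation}

\emph{Step 3: the bias.} Let $B_k=|g(\mu_k+\zeta_k)-\mu_k|$. If $k\in S$ and
$|\zeta_k|\le1$, then $|\mu_k+\zeta_k|\ge t'L^{1/2}$, and (a) gives
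$B_k\le n^{\rho-b+\delta/2}+|\zeta_k|$. If $k\in S$ and $|\zeta_k|>1$, then
$B_k\le CL^{1/2}|\zeta_k|$, because (a) gives $\sup_x|g(x)-x|\le CL^{1/2}$. For
$k\in T\setminus S$, (a) gives $B_k\le2|\mu_k|+|\zeta_k|$. For $k\notin T$, (d) and
\eqref{eq:off} give $B_k\le|\mu_k|+n^{1-c_0D}$. Summing and using \eqref{eq:zeta},
\[
v^{-1}|E\,\omega^\T(\tilde\beta-\beta)|\le\|\omega\|_\infty\sum_kB_k
\le C\big(L^{1/2}n^{\rho-1/2+\delta/2}+L^3s^{3/2}/n+L^{-1/2}\big).
\]

\emph{Step 4: the variance.} For an index set $A$, the Hermite expansion gives
\[
\textnormal{var}\Big\{\sum_{k\in A}\omega_k\psi(Z_k)\Big\}
=\sum_{j\ge1}\sum_{k,l\in A}\theta_{jk}\theta_{jl}\Gamma_{kl}^j,\qquad
\theta_{jk}=\frac{\omega_k\,g^{(j)}(\mu_k+\zeta_k)}{(j!)^{1/2}} ,
\]
and $\sum_{j\ge1}\theta_{jk}^2=\omega_k^2\,\textnormal{var}\,\psi(Z_k)$.

Take $A=T$. Entrywise multiplication by a correlation matrix does not increase the
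operator norm. So every entrywise power of $\Gamma_{T,T}$ has norm at most $C_0$. By (b),
the variance is at most $C(L/n)s(1+n^{2\rho-b+\delta})$.

Take $A=T^c$. For $j\ge J$, the last bound in \eqref{eq:W} shows that the $j$th entrywise
power of $\Gamma$ has norm at most $C_0$. By (c), these terms contribute at most
$C(L/n)p\,n^{2\rho-a+\delta}$ in total. By (d) and \eqref{eq:off}, the terms with $j<J$
contribute at most $Jp^2n^{2-2c_0(D-J)}=O(n^{-2})$.

Thus $v^{-1}\omega^\T\tilde\beta$ has variance at most $CL(n^{2\rho-1+\delta}+s/n)$. Since
$v\sim n^{-1/2}$, Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:explicit}}

\begin{proof}
Both parts use one analytic function, which we construct first. Put $k=\sin\varphi$,
$\xi=(2/\pi)\cos\varphi$, $j_0=(2\varphi-\sin2\varphi)/(4\pi)$ and $x_-=\max(-x,0)$. Let
$d\nu(r)=\pi^{-1}r(1-r^2)^{-1/2}dr$ on $(0,1)$. Direct integration gives
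\begin{equation}\label{eq:nu}
\begin{gathered}
\int_0^1(r^2-\eta^2)_+^{1/2}d\nu=\frac{(1-\eta^2)_+}{4},\\
\int_0^1d\nu=\frac1\pi,\qquad \int_k^1d\nu=\frac\xi2,\qquad
\int_0^kr\,d\nu=j_0,\qquad \int_0^1\frac{d\nu}{r}=\frac12 .
\end{gathered}
\end{equation}
For $\re\omega>0$, define
\[
\sigma_r(\omega)=(r^2+\omega^2)^{1/2}-\omega,\qquad
A=\int_0^k\sigma_r\,d\nu,\qquad B=\int_k^1\sigma_r\,d\nu,\qquad V=A+2B .
\]
These functions are bounded, have nonnegative real parts, and are continuous up to the
imaginary axis. At infinity they are $O(|\omega|^{-1})$, with derivatives
$O(|\omega|^{-2})$. Also $\re\sigma_r'\ge-1$ and $\re\sigma_r(i\eta)=(r^2-\eta^2)_+^{1/2}$.
The functions $\re A(i\eta)$ and $\re B(i\eta)$ are nonincreasing in $|\eta|$ and sum to
$(1-\eta^2)_+/4$. So both are Lipschitz, and by the Poisson formula $\im A'$ and $\im B'$
are bounded. Note that $\re A(i\eta)=0$ for $|\eta|\ge k$. Put
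\[
\Phi(\omega)=\begin{cases}\omega^2/2-V(\omega),&\re\omega>0,\\
-1/2+A(-\omega)+\xi\omega,&\re\omega<0.\end{cases}
\]
For $\omega=i\eta$ with $|\eta|<k$, \eqref{eq:nu} gives
\[
(A+B)(\omega)+(A+B)(-\omega)=(1+\omega^2)/2,\qquad B(\omega)-B(-\omega)=-\xi\omega .
\]
So the two formulas agree on this segment, and $\Phi$ is analytic on
$\Omega=\mathbb C\setminus\{i\eta:|\eta|\ge k\}$. Its boundary values from the right
satisfy
\begin{equation}\label{eq:axis}
\re\Phi(i\eta)=-1/2+\re A(i\eta)\quad(|\eta|\le1),\qquad
\re\Phi(i\eta)=-\eta^2/2\quad(|\eta|\ge1).
\end{equation}
On the positive axis, $0<\sigma_r''\le1/r$. By \eqref{eq:nu}, $\Phi$ is therefore convex on
$\R$, with $\Phi(0)=j_0-1/2$ and $\Phi''(0)=\int_0^kr^{-1}d\nu>0$.

\emph{Part (i).} For a large parameter $\Lambda$, define the entire function
\[
f(z)=\int_\R\exp[\Lambda\{\Phi(i\eta)+i\eta z\}]\,d\eta ,
\]
using boundary values from the right. Move the contour to $\re\omega=x_-$ and use
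$\re V\ge0$. This gives
\[
|f(z)|\le(2\pi/\Lambda)^{1/2}\exp\{\Lambda(y^2-x_-^2)/2\}.
\]

Next let $z=x\ge-\xi$ be real, and fix $\theta>0$. By \eqref{eq:axis}, the part
$|\eta|\ge k$ of the integral is $O(e^{-\Lambda/2})$. Deform the remaining segment into the
left half-plane, along the left sides of the two cuts and a large semicircle. There the
exponent, divided by $\Lambda$, has real part
\[
-1/2+\re A(-\omega)+(\xi+x)\re\omega\le-1/2+\theta .
\]
Hence $|f(x)|\le C_\theta e^{\Lambda(\theta-1/2)}$, uniformly in $x\ge-\xi$.

At the real point $x_0=-\Phi'(0)$, the exponent has a nondegenerate critical point at
$\eta=0$. By \eqref{eq:axis}, this is the unique maximum of its real part. Laplace's
method gives $\Lambda^{-1}\log|f(x_0)|\to j_0-1/2$.

For large $\Lambda$, it follows that the subharmonic function
\[
u(z)=b\big[\Lambda^{-1}\log|f\{(z-t_0)/b^{1/2}\}|-2\theta-1/2\big]
\]
is at most $-b$ on $[t_\varphi,\infty)$, and is at most $\{y^2-(t_0-x)_+^2-b\}/2$
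everywhere. The latter bound implies (U2). It implies (U1), because
$x^2+(t_0-x)_+^2\ge t_0^2/2=a-b$. It also implies $u\le-b$ on $(-\infty,0]$, because
$t_0^2\ge b$. Thus $u\in\U(t_\varphi)$, and $\sup_\R u\ge b(j_0-1-3\theta)$. Let $\theta\to0$.

\emph{Part (ii).} Take $u\in\U(t_\varphi)$, and put
\[
\tilde u(z)=b^{-1}u(t_0+b^{1/2}z)+1/2,\qquad M=t_0/(2b^{1/2})-1 .
\]
By (U3) and Lemma~\ref{lem:basic}(iv),
\begin{equation}\label{eq:tilde}
\tilde u\le-\tfrac12\ \text{on }[-\xi,\infty),\qquad
\tilde u(z)\le\tfrac12y^2\ \text{for all }z,\qquad
\tilde u(z)\le\tfrac12(y^2-x_-^2)\ \text{for }x\ge-M-1 .
\end{equation}
Let $z(\omega)=-\Phi'(\omega)$ and $\Psi(\omega)=\re\{\Phi(\omega)+\omega z(\omega)\}$. The
function $H(\omega)=\tilde u\{z(\omega)\}-\Psi(\omega)$ is subharmonic on $\Omega$. We claim
that $H\le C/M$ on $\Omega\cap\{\re\omega<M\}$.

Suppose that $0<\re\omega\le M$. Then $z=V'-\omega$ and $\re V'\ge-2/\pi$, so $x\ge-M-1$.
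Completing squares gives
\[
\re(\omega^2/2+\omega z)\ge(y^2-x_-^2)/2-(y+\im\omega)^2/2 .
\]
Hence $H\le\re V+(\im V')^2/2$. The right side is bounded, and is $O(1/M)$ on the line
$\re\omega=M$. It tends to zero at the points $i\eta$ with $|\eta|>1$, near which $\re V$
vanishes on the axis.

Now approach $i\eta$ from the right, with $k<|\eta|<1$. On this part of the axis,
$\re A=0$ and $\re V=(1-\eta^2)/2$, so $A$ and $V$ extend analytically by reflection. We
find $\im V'=\eta$, so $z$ is real. Also $\re A'\ge0$, since $\re A$ attains its minimum
there. Thus $z=\re A'+2\re B'\ge-\xi$ and $\Psi=-1/2$. By \eqref{eq:tilde} and upper
semicontinuity, $\limsup H\le0$.

Finally, suppose that $\re\omega<0$. Then
\[
z=A'(-\omega)-\xi,\qquad \Psi=-1/2+\re\{A(-\omega)+\omega A'(-\omega)\}.
\]
Here $y$ is bounded. So is $\Psi$, by the decay at infinity, the bound on $\im A'$, and
the Cauchy estimate $|\re\omega|\,|A'(-\omega)|\le C$. Hence $H$ is bounded above. At
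$i\eta$ with $|\eta|>k$, the value $A'(-\omega)$ is real and nonnegative. So again
$z\ge-\xi$, $\Psi=-1/2$ and $\limsup H\le0$.

The extended maximum principle, with exceptional points $\pm ik$, $\pm i$ and $\infty$,
proves the claim. For real $\omega$, convexity gives $\Psi(\omega)\le\Phi(0)=j_0-1/2$. As
$\omega$ runs through $(-\infty,M)$, the point $z(\omega)$ covers $[-M,-\xi)$, because
$V'(M)<0$. Together with (U3), this shows that
\[
u(x)\le-\rho_\varphi+C/M\qquad\text{for }x\ge t_0/2+b^{1/2}.
\]
The same holds for $u(-x)$. For $|x|\le t_0/2+b^{1/2}$ and large $a$, (U1) gives
$u(x)\le-1$. Since $M\ge ca^{1/2}$, part (ii) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
For every $b<1$, part (i) follows from Theorem~\ref{thm:lower},
Lemma~\ref{lem:basic}(ii) and $a>1$.

Let $b<2/3$. Then $a>3b/2$, and Theorem~\ref{thm:explicit}(i) gives
$\rho(t_0)\le3b/4<1/2$. If $t>t^*$, then $\rho(\bar t)<1/2$, and the remainder in
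Theorem~\ref{thm:upper} tends to zero for small $\delta$. Given $X$, the variable
$w^\T\epsilon$ is exactly $N(0,\|w\|_2^2)$. This proves the normal limit. The interval
$\hat\beta_1\pm2z_{\alpha/2}n^{-1/2}$ is then valid for large $n$, which proves (ii).

For any $t$, we have $\max\{\rho(\bar t),1/2\}=\max\{\rho(t),1/2\}$. Hence the interval
$\hat\beta_1\pm n^{\max\{\rho(t),1/2\}-1+2\delta}$ is valid for large $n$. If $a\ge2b$, then
$\rho(t)\le a/2$, and Theorem~\ref{thm:lower} gives the matching bound. This proves (iii).

The angle in (iv) solves $\rho_\varphi=1/2$. Theorem~\ref{thm:explicit}(i) and
Lemma~\ref{lem:basic}(ii) give $t^*\le t_\varphi$. For fixed $\varphi'<\varphi$, we have
$\rho_{\varphi'}>1/2$, so Theorem~\ref{thm:explicit}(ii) gives $t^*\ge t_{\varphi'}$ for large
$a$. This proves (iv).

If $b>2/3$ and $a$ is large, then $\rho(t_0)\ge3b/4-Ca^{-1/2}>1/2$. Right-continuity gives
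$t^*>t_0$.
\end{proof}

\section{Proof of the lemmas and the proposition}

\subsection{Proof of Lemma~\ref{lem:basic}}

\begin{proof}
(i) The class $\U(t)$ increases with $t$. If $\lambda>1$ and $u\in\U(\lambda t)$, then
$\lambda^{-2}u(\lambda z)-(1-\lambda^{-2})a$ belongs to $\U(t)$. This gives right-continuity.

(ii) Let $\lambda=2t'/(t+t')>1$. For small $\theta>0$, choose $u\in\U(t)$ and a real $x_0$
with $u(x_0)\ge-1/2-\theta$. By (U1) and (U3), $(a-1)/2\le x_0^2\le t^2$. So $\lambda x_0$ has
distance at least $d>0$ from $\{0\}\cup E_{t'}$, where $d$ does not depend on $\theta$. For
every $\mu$ in this set, the harmonic function $H(z)=d^2/2-\re(z-\lambda x_0)^2$ satisfies
$H(z)\le|z-\mu|^2$. Hence
\[
u(z/\lambda)+(1-\lambda^{-2})H(z)/2\in\U(t').
\]
Its value at $\lambda x_0$ is at least $-1/2-\theta+(1-\lambda^{-2})d^2/4$, which exceeds $-1/2$
for small $\theta$.

(iii) By (U1) and (U3), $\rho(t)\ge\min\{b,(a-t^2)/2\}$, which gives the lower bound. Let
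$x_0=\{2(a-1)\}^{1/2}$. The function $-\{1+\re(z-x_0)^2\}/2$ belongs to
$\U\{x_0+(2b-1)^{1/2}\}$ and equals $-1/2$ at $x_0$. Now apply (ii).

(iv) For $|x|\ge t_0$, use (U2) with $\mu=x$. On the strip $t_0/2\le x\le t_0$, the
subharmonic function $u(z)+\re(z-t_0)^2/2$ is bounded above, by (U1). It is at most
$-b/2$ on the left edge by (U1), and on the right edge by (U2). So it is at most $-b/2$
throughout the strip. The reflected strip is treated in the same way. For $|x|\le t_0/2$,
(U1) gives $u(z)\le(y^2-b)/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:prior}}

\begin{proof}
\emph{Step 1.} We show that, for large $n$, there is no real $\psi$ such that $g=\psi*\phi$
satisfies
\begin{equation}\label{eq:nopsi}
\int\psi^2m\le R^2,\qquad s\int|g(\mu)-\mu|\,h(\mu)\,d\mu\le R .
\end{equation}
Suppose that there is one. Then $g$ is entire. For real $\mu$, we have
$g(z)=E\{\psi(\mu+N)e^{(z-\mu)N-(z-\mu)^2/2}\}$, so the Cauchy--Schwarz inequality gives
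\[
|g(z)|^2\le E\psi(\mu+N)^2\,e^{|z-\mu|^2}.
\]
Here $E\psi(N)^2\le R^2/p$. If $|\mu|\ge\tau+1$, integration over $[\mu-1,\mu+1]$ gives
$(h*\phi)(x)\ge ce^{-|\mu|}\phi(x-\mu)$, and hence $E\psi(\mu+N)^2\le CR^2e^{|\mu|}/s$. Define
\[
d(z)=\int_0^1\{g(z+w)-g(z+w-1)\}\,dw,\qquad f(z)=d(z+1)-d(z).
\]
These would equal $1$ and $0$ if $g$ were the identity. Fix a small $\theta>0$. For all $z$,
and for all real $\mu$ with $|\mu|\ge\tau+3$, the bounds above and \eqref{eq:nopsi} give
\begin{equation}\label{eq:fb}
\begin{gathered}
|f(z)|\le C_\theta Rp^{-1/2}e^{(1+\theta)|z|^2/2},\qquad
|f(z)|\le CRs^{-1/2}e^{|\mu|+|z-\mu|^2/2},\\
|f(\mu)|+|d(\mu)-1|\le CRs^{-1}e^{|\mu|}.
\end{gathered}
\end{equation}
Let $\ell=(\tau+3)/t$, so that $\ell^2\sim L$. Unless $f\equiv0$, the function
\[
u(z)=(1-3\theta)\,\ell^{-2}\log\{|f(\ell z)|/R\}-\theta\re z^2-4a\theta
\]
is subharmonic, and it belongs to $\U(t)$ for large $n$. Indeed, (U1) follows from the first
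bound in \eqref{eq:fb} and $(1-3\theta)(1+\theta)/2+\theta\le1/2$. For (U2), it suffices to
consider the point $\mu\in E_t$ nearest to $z$. It satisfies $|\mu|\le|x|+t$, so
$|\mu|/\ell-\theta x^2\le o(1)$ uniformly in $z$. Also $\theta y^2\le\theta|z-\mu|^2$. The second
and third bounds in \eqref{eq:fb} now give (U2) and (U3).

Thus $u\le-\rho(t)$ on $\R$. Since $\lambda<\rho(t)$, a small enough $\theta$ gives
$|f(x)|\le n^{-c}$ for $0\le x\le\tau+3$. This also holds if $f\equiv0$. With
$k=\lceil\tau+3\rceil$, we obtain
\[
d(k)-d(0)=\sum_{j=0}^{k-1}f(j)\to0 .
\]
However, $|d(0)|\le CRp^{-1/2}\to0$ because $\lambda<a/2$, and $|d(k)-1|\le CRe^k/s\to0$
because $\lambda<b$. This is a contradiction.

\emph{Step 2.} Consider $F(\psi,r)=s\int\{\mu-(\psi*\phi)(\mu)\}r(\mu)h(\mu)\,d\mu$ on the sets
$\{\int\psi^2m\le R^2\}$ and $\{|r|\le1\}$. They are convex and weakly compact in $L^2(m)$ and
$L^2(h)$. The function $F$ is affine in each argument, and is continuous by Jensen's
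inequality. By Step 1, $\min_\psi\max_rF\ge R$. The minimax theorem gives an $r$ with
$\min_\psi F(\psi,r)\ge R$. That is,
\[
s\int\mu\,r(\mu)h(\mu)\,d\mu\ge R(1+\chi),\qquad\text{where}\quad
\chi^2=\int\frac{\{s\,(rh)*\phi\}^2}{m}.
\]
The function $r/(1+\chi)$ has the required properties.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:psi}}

\begin{proof}
Fix a small $\theta>0$. The constants in $O(\theta)$ depend only on $a,b,t,D$. Other
constants may depend on $\theta$, but not on $n$.

\emph{Step 1: regularization.} Choose $u\in\U(t)$ and $x_0\in[0,t]$ with
$u(x_0)\ge-\rho-\theta$. Put
\[
u_1(z)=(1-4\theta)u(z)-\theta\re z^2,\qquad M(z)=\sup_{|z'-z|\le2\delta_1}u_1(z').
\]
If $\delta_1\in(0,t)$ is small enough, then, with $t'=t-\delta_1$,
\begin{equation}\label{eq:M}
\begin{aligned}
M(z)&\le\{(1-\theta)|z|^2-a\}/2+O(\theta),\\
M(z)&\le\{(1-\theta)y^2-\theta x^2-b\}/2+O(\theta),\\
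M(x)&\le-\theta x^2/2-b+O(\theta)\qquad(x\in E_{t'}).
\end{aligned}
\end{equation}
The first two bounds follow from (U1) and Lemma~\ref{lem:basic}(iv). The third follows from
Lemma~\ref{lem:basic}(iv) for large $|x|$. On the remaining compact set, it follows from
(U3) and upper semicontinuity.

Let $u_2$ be the convolution of $u_1$ with a smooth radial probability density supported on
the disc of radius $\delta_1$. Then $u_2$ is continuous and subharmonic, and
$u_2(x_0)\ge u_1(x_0)\ge-\rho-O(\theta)$. Choose $\delta_2\le\delta_1$ such that
$|u_2(z)-u_2(x_0)|\le\theta$ for $|z-x_0|\le2\delta_2$.

\emph{Step 2: an entire function.} Let $\chi$ be smooth, equal to one for
$|z-x_0|\le\delta_2$, and equal to zero for $|z-x_0|\ge2\delta_2$. Apply H\"ormander's theorem
with $k=\bar\partial\chi$ and $Q=Lu_2+\log|z-x_0|^2$. The solution $H$ is analytic near $x_0$,
and the singularity of $e^{-Q}$ forces $H(x_0)=0$. So $F=\chi-H$ is entire, $F(x_0)=1$, and
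\[
\int|F|^2n^{-u_2}(1+|z|^2)^{-3}\le Cn^{-u_2(x_0)+\theta}.
\]
The mean value inequality on discs of radius $\delta_2$ gives
\begin{equation}\label{eq:F}
|F(z)|^2\le C(1+|z|)^6\,n^{M(z)+\rho+O(\theta)},
\end{equation}
and also $|F(z)|\le Cn^\theta$ for $|z-x_0|\le\delta_2$. By the Cauchy estimate, $|F|\ge1/2$ on
$[x_0,x_0+cn^{-\theta}]$.

\emph{Step 3: the mean function.} The function
\[
f(z)=z^{2D+1}\big\{F(z)\overline{F(\bar z)}+F(-z)\overline{F(-\bar z)}\big\}
\]
is entire, odd, and nonnegative on the positive axis. By Step 2, its integral $I$ over that
axis is finite and at least $n^{-O(\theta)}$. Put
\[
G(z)=I^{-1}\int_0^zf,\qquad g(z)=z\,G(z/L^{1/2}).
\]
Then $G$ is even and $0\le G\le1$ on $\R$, so $|g(x)|\le|x|$. Also $g$ vanishes at zero to
order at least $D$. For $\re z\ge0$, Cauchy's theorem gives
$1-G(z)=I^{-1}\int_0^\infty f(z+w)\,dw$.

Insert \eqref{eq:M} and \eqref{eq:F} into these two integrals. The right sides of
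\eqref{eq:M} are invariant under conjugation and change of sign. Polynomial factors are
absorbed by the Gaussian terms. With $\kappa=\theta/4$, we obtain, for large $n$,
\begin{align}
|g(z)|&\le n^{\rho-a/2+O(\theta)}e^{(1/2-\kappa)|z|^2},\label{eq:g1}\\
|g(z)-z|&\le n^{\rho-b/2+O(\theta)}e^{(1/2-\kappa)y^2},\label{eq:g2}\\
|g(x)-x|&\le n^{\rho-b+O(\theta)}\qquad(|x|\ge t'L^{1/2}).\nonumber
\end{align}
Choose $\theta$ so that all the $O(\theta)$ terms are below $\min(\delta,1/2)$. This gives (a).
Part (d) follows from \eqref{eq:g1} on the disc $|z|\le2$ and the zero at the origin, since
$\rho-a/2<1/2$.

\emph{Step 4: the function $\psi$.} Define $\psi(x)=Eg(x+iN)$. It is real because $g$ is real on
$\R$. By \eqref{eq:g2}, it is well defined and continuous, and it satisfies (b). For an
independent copy $\tilde N$ of $N$, the law of $\tilde N+iN$ is invariant under rotations. The
mean value property therefore gives
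\[
E\psi(x+\tilde N)=Eg(x+\tilde N+iN)=g(x).
\]
Finally, the Hermite expansion gives the identity of Bargmann (1961),
\[
E\psi(x+N)^2=\sum_{j\ge0}\frac{g^{(j)}(x)^2}{j!}
=\frac1\pi\int_{\mathbb C}|g(x+z)|^2e^{-|z|^2}.
\]
Together with \eqref{eq:g1}, this proves (c).
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral
transform, Part I. \emph{Comm. Pure Appl. Math.} \textbf{14}, 187--214.

Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom
adjustment. \emph{Bernoulli} \textbf{28}, 713--743.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression:
minimax rates and adaptivity. \emph{Ann. Statist.} \textbf{45}, 615--646.

Cai, T. T., Jin, J. and Low, M. G. (2007). Estimation and confidence sets for sparse normal
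mixtures. \emph{Ann. Statist.} \textbf{35}, 2421--2449.

Chatterjee, A. and Lahiri, S. N. (2013). Rates of convergence of the adaptive lasso estimators
to the oracle distribution and higher order refinements by the bootstrap. \emph{Ann. Statist.}
\textbf{41}, 1232--1259.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and
quadratic functionals on sparsity classes. \emph{Ann. Statist.} \textbf{45}, 923--958.

Genovese, C. R., Jin, J., Wasserman, L. and Yao, Z. (2012). A comparison of the lasso and
marginal regression. \emph{J. Mach. Learn. Res.} \textbf{13}, 2107--2143.

H\"ormander, L. (1990). \emph{An Introduction to Complex Analysis in Several Variables}, 3rd
ed. North-Holland.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for
high-dimensional regression. \emph{J. Mach. Learn. Res.} \textbf{15}, 2869--2909.

Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian
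designs. \emph{Ann. Statist.} \textbf{46}, 2593--2622.

Ji, P. and Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable
selection. \emph{Ann. Statist.} \textbf{40}, 73--103.

Juditsky, A. B. and Nemirovski, A. S. (2009). Nonparametric estimation by convex programming.
\emph{Ann. Statist.} \textbf{37}, 2278--2300.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale
inference. arXiv:2401.06350.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a
regression function. \emph{Probab. Theory Related Fields} \textbf{113}, 221--253.

Li, S. (2020). Debiasing the debiased lasso with bootstrap. \emph{Electron. J. Stat.}
\textbf{14}, 2298--2337.

Liu, H., Xu, X. and Li, J. J. (2017). A bootstrap lasso + partial ridge method to construct
confidence intervals for parameters in high-dimensional sparse linear models.
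arXiv:1706.02150.

Liu, H. and Yu, B. (2013). Asymptotic properties of lasso+mLS and lasso+ridge in sparse
high-dimensional linear regression. \emph{Electron. J. Stat.} \textbf{7}, 3124--3169.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear
models. arXiv:2610.06875.

Negahban, S. N., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for
high-dimensional analysis of $M$-estimators with decomposable regularizers.
\emph{Statist. Sci.} \textbf{27}, 538--557.

Ning, Y. and Cheng, G. (2020). Sparse confidence sets for normal mean models.
arXiv:2008.07107.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with
applications to estimating the unseens. arXiv:1902.05616.

Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for
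correlated Gaussian designs. \emph{J. Mach. Learn. Res.} \textbf{11}, 2241--2259.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in
estimation of large Gaussian graphical models. \emph{Ann. Statist.} \textbf{43}, 991--1026.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax
rates. \emph{Electron. J. Stat.} \textbf{3}, 1305--1321.

van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal
confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} \textbf{42},
1166--1202.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of
the unseen. \emph{Ann. Statist.} \textbf{47}, 857--883.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse
regression: separation rates and computational barriers. arXiv:2605.21360.

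Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in
high dimensional linear models. \emph{J. R. Stat. Soc. Ser. B} \textbf{76}, 217--242.

\endgroup
\end{document}
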